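# A SHORT PROOF OF CONVERGENCE FOR MULTIDIRECTIONAL SEARCH

Claude

*Autonomous unpublished manuscript*

**Abstract.** Torczon's convergence theorem says that the multidirectional search algorithm, applied to a continuously differentiable function with a compact level set, has a stationary limit point. We prove it in three paragraphs, using a common denominator and the vanishing of a derivative at an interior minimum. No gradient estimate is needed, and the same proof covers the nonsmooth case. The proof applies when the expansion and contraction factors are integer powers of one rational number, as the usual factors $2$ and $\frac12$ are. The theorem was originally stated for all rational factors. We show that it is false for every remaining pair, so the short proof establishes it for exactly those rational pairs for which it is true.

**Key words.** unconstrained optimization, direct search methods, multidirectional search, convergence analysis, counterexample

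**AMS subject classifications.** 90C56, 65K05

## 1. Introduction.

The multidirectional search algorithm seeks a solution of

$$\min_{x\in\mathbb R^n} f(x)$$

by rotating, expanding, and contracting a simplex. It has two parameters, an expansion factor $\mu>1$ and a contraction factor $\theta\in(0,1)$. Our purpose is to give a short, self-contained proof of its convergence theorem [11, Theorem 5.1].

The statement needs one correction. In [11], $\mu$ and $\theta$ may be any rational numbers. Call them *commensurable* if both are integer powers of a single rational number $\tau>1$. We prove the theorem for every commensurable pair, with the original hypotheses on $f$ and the original conclusions. For every other rational pair we construct a $C^\infty$ counterexample. The convergence proof does not depend on this construction.

Earlier work is discussed in §2. The algorithm is described in §3, and the two facts we need about it are recorded in §4. The theorem is stated in §5, proved in §6, and extended to nonsmooth functions in §7. The counterexample is in §8.

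## 2. Earlier convergence proofs.

The early analyses of direct search, such as those of Céa [3] and Polak [8], treat step sizes that never increase. Torczon [11] allowed them to increase. She assumes that the best vertices stay away from the stationary set and bounds the edge lengths from above and below. She then confines the iterates to a finite grid, contradicting strict descent. The lower bound takes most of the work: it needs an angle bound, uniform continuity of the gradient, and estimates that keep the simplex inside the level set.

The grid argument [11, Proposition 5.5] takes all possible step sizes to be integer multiples of one mesh size. This can fail for rational factors. When $\mu=2$ and $\theta=\frac13$, the numbers $\mu^a\theta^b$ with integers $a,b\ge0$ are dense in $(0,\infty)$. Torczon's later theory of pattern search [12] does require powers of one rational number.

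The simplest proofs we know go through that theory, in its original form or in those of Audet and Dennis [2] and Kolda, Lewis, and Torczon [6]; see also [4, Chapters 7 and 8]. One first recasts the algorithm as a pattern search. One then bounds the step size above and computes a lattice containing the iterates, to show that a subsequence of step sizes tends to zero. Stationarity follows from positive spanning sets, combined with either a mean value estimate or Clarke's generalized derivative. Lattices can be avoided by changing the acceptance rule, as Tseng does [13], but the result then concerns a different algorithm.

We keep two ideas from this work. The conflict between a finite grid and strict descent is Torczon's. Passing to the limit along unsuccessful iterations is the refining subsequence argument of [2]; see also Coope and Price [5]. The remaining apparatus is replaced by two elementary observations, for which we claim no priority.

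1. Every step is itself an edge of the new simplex. Hence, unless the simplices become small, there are only finitely many different steps. No recasting, separate upper bound lemma, or lattice formula is needed.
2. A contraction brackets a one-dimensional minimum along each edge at the best vertex. This gives exact zeros of directional derivatives, and these zeros automatically lie in the level set. No angle bound, positive spanning set, error estimate, or generalized derivative is needed.

The closest precedent for §8 is due to Audet [1], who used the flexibility of generalized pattern search to show that its mesh parameter must be rational. In our example both factors are rational, and every step follows the fixed rules of multidirectional search.

## 3. Algorithm.

We count passes through the inner loop of the algorithm in [11]. Pass $k$ starts with a nondegenerate simplex $S_k$ and a vertex $x_k$ of least function value. As $v$ runs over the other vertices, define

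$$\text{rotated: } x_k-(v-x_k),\qquad \text{expanded: } x_k-\mu(v-x_k),\qquad \text{contracted: } x_k+\theta(v-x_k).$$

The simplex $S_{k+1}$ consists of $x_k$ and one of these three families.

1. If no rotated vertex has a value below $f(x_k)$, take the contracted vertices.
2. Otherwise, take the expanded vertices if their least value is below the least value at the rotated vertices, and take the rotated vertices if it is not.

If some vertex of $S_{k+1}$ has a value below $f(x_k)$, then $x_{k+1}$ is any best vertex of $S_{k+1}$. If not, $x_{k+1}=x_k$. No stopping test is applied.

The sequence $\{\mathbf v_0^k\}$ of [11] is $\{x_k\}$ with repetitions removed. If the inner loop never ends, we regard that sequence as constant from then on. The conclusions below are the same for either indexing.

## 4. Key lemma.

The algorithm uses only affine combinations and comparisons of values. Our hypotheses and conclusions are also unaffected by an invertible affine change of variables. We may therefore assume that $S_0$ has as vertices $x_0=e_0=0$ and the unit vectors $e_1,\dots,e_n$.

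Then $S_k$ is a translate of $\pm\Delta_kS_0$, where $\Delta_0=1$ and $\Delta_{k+1}/\Delta_k\in\{\theta,1,\mu\}$. Its edges are the vectors $\Delta_k(e_j-e_i)$, $j\ne i$.

**LEMMA 4.1.** *At every pass the following hold.*

(a) *Either $x_{k+1}=x_k$ and $\Delta_{k+1}=\theta\Delta_k$, or $f(x_{k+1})<f(x_k)$ and $x_{k+1}-x_k$ is an edge of $S_{k+1}$.*

(b) *If the pass is a contraction, there is an index $i$ such that*
$$f(x_k)\le f\big(x_k\pm\Delta_k(e_j-e_i)\big)\qquad\text{for all } j\ne i .$$

*Proof.* Both $x_k$ and $x_{k+1}$ are vertices of $S_{k+1}$, and only a contraction can fail to improve on $x_k$. This gives (a). For (b), let $e_i$ be the vertex of $S_0$ that corresponds to $x_k$. The points listed are the other vertices of $S_k$ and the rotated vertices, and none of them improves on $x_k$. □

## 5. The smooth case.

Write $L=\{x: f(x)\le f(x_0)\}$ and $C(y)=\{x:f(x)=f(y)\}$.

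**THEOREM 5.1.** *Let $\mu$ and $\theta$ be commensurable. If $L$ is compact and $f$ is continuously differentiable on $L$, then $\{x_k\}$ has a limit point $x_*\in L$ with $\nabla f(x_*)=0$, and*
$$\operatorname{dist}\big(x_k,C(x_*)\big)\to0 .$$

The consequence for strictly convex functions [11, Corollary 5.2] needs no correction. A small change in the proof gives it for all real factors.

**COROLLARY 5.2.** *Let $\mu>1$ and $\theta\in(0,1)$ be real. If $L$ is compact and $f$ is continuously differentiable and strictly convex on $L$, then $\{x_k\}$ converges to the minimizer of $f$.*

## 6. Proof of convergence.

*Proof of Theorem 5.1.* We first show that $\inf_k\Delta_k=0$. Suppose not. By Lemma 4.1(a), a nonzero step $x_{k+1}-x_k$ has the form $\Delta_{k+1}(e_j-e_i)$. It joins two points of $L$, so $\Delta_{k+1}\le\operatorname{diam}L$. Only finitely many powers of $\tau$ lie between $\inf_k\Delta_k$ and $\operatorname{diam}L$, so the steps come from a finite set of rational vectors. If $D$ is a common denominator for them, every $x_k$ lies in the finite set $L\cap D^{-1}\mathbb Z^n$. Each nonzero step lowers $f$, so $x_k$ is eventually constant. But then Lemma 4.1(a) gives $\Delta_k\to0$, a contradiction.

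Hence there are infinitely many passes at which $\Delta_{k+1}$ reaches a new low. They are contractions, and $\Delta_k=\Delta_{k+1}/\theta\to0$ along them. Choose a subsequence of these passes on which $x_k\to x_*\in L$ and the index $i$ of Lemma 4.1(b) is constant. Fix $d=e_j-e_i$ with $j\ne i$, and minimize $f$ on the segment from $x_k-\Delta_kd$ to $x_k+\Delta_kd$. The minimum is attained in $L$, because the segment meets $L$ in a nonempty compact set and $f$ is larger outside $L$. By Lemma 4.1(b), neither endpoint is better than the midpoint, so some minimizer $y_k$ is not an endpoint. Thus $\nabla f(y_k)^Td=0$. Since $y_k\to x_*$, we get $\nabla f(x_*)^Td=0$. The $n$ choices of $d$ form a basis, so $\nabla f(x_*)=0$.

Finally, $f(x_k)$ is nonincreasing, so it converges to $f(x_*)$, and every limit point of $\{x_k\}$ lies in $C(x_*)$. By compactness, a subsequence bounded away from $C(x_*)$ would have a limit point outside $C(x_*)$. Hence $\operatorname{dist}(x_k,C(x_*))\to0$. □

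Commensurability was used only in the first paragraph. For the corollary we use strict convexity to exclude one kind of step instead, in the spirit of the analysis of the Nelder–Mead method in [7].

*Proof of Corollary 5.2.* Suppose that $\inf_k\Delta_k>0$, and let $\hat f=\lim f(x_k)$. At an accepted expansion, $x_k+(x_{k+1}-x_k)/\mu$ is a rotated vertex, so its value exceeds $f(x_{k+1})$. Infinitely many expansions would therefore yield limit points $x\ne x'$ with
$$f(x)=f(x')=\hat f\le f\big(x+(x'-x)/\mu\big),$$
contrary to strict convexity. So there are finitely many expansions, and hence finitely many contractions. From some pass on, $\Delta_k$ is a constant $\Delta$, and $f(x_k)$ strictly decreases while $x_k$ stays in a bounded part of a translate of $\Delta\mathbb Z^n$. This is impossible.

Thus $\inf_k\Delta_k=0$, and the last two paragraphs of the preceding proof apply. The stationary point $x_*$ is the unique minimizer, so $C(x_*)=\{x_*\}$. □

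## 7. The nonsmooth case.

Say that $\nabla f$ is continuous at $x\in L$ if $f$ is differentiable at all points $y\in L$ near $x$, and $\nabla f(y)\to\nabla f(x)$ as $y\to x$ in $L$. Let $X_*$ consist of the stationary points in $L$ and the points of $L$ at which $\nabla f$ fails to exist or to be continuous. The following is [11, Theorem 7.1] for commensurable factors.

**THEOREM 7.1.** *Let $\mu$ and $\theta$ be commensurable. If $L$ is compact and $f$ is continuous on $L$, then $\{x_k\}$ has a limit point $x_*\in X_*$, and $\operatorname{dist}(x_k,C(x_*))\to0$.*

*Proof.* In §6, the construction of $x_*$ and $y_k$ and the convergence to $C(x_*)$ use only continuity of $f$ on $L$. If $\nabla f$ exists and is continuous at $x_*$, then $\nabla f(y_k)^Td=0$ for all large $k$ in the subsequence, and $\nabla f(x_*)=0$ as before. Otherwise $x_*\in X_*$ by definition. □

## 8. The incommensurable case.

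We now show that no other rational pair can be admitted in Theorem 5.1 or Theorem 7.1.

**THEOREM 8.1.** *Let $\mu>1$ and $\theta\in(0,1)$ be rational and not commensurable. Then there are a dimension $n$, a function $f\in C^\infty(\mathbb R^n)$ with compact level sets, and an initial simplex for which $\inf_k\|\nabla f(x_k)\|>0$.*

As is customary for such examples (see, e.g., [1], [9]), we prescribe the iterates and then fit a function to them. We build a bounded path whose simplices never become small, and make the algorithm follow it. One more variable then supplies a slope that the simplices are too large to detect.

### 8.1. The path.

The number $\lambda=\log\mu/\log(1/\theta)$ is irrational. Indeed, if $\lambda=u/v$ in lowest terms, then $\mu=\tau^u$ and $\theta=\tau^{-v}$ with $\tau=\theta^{-1/v}$. By Bézout's identity, $\tau$ would be a product of integer powers of $\mu$ and $\theta$, and hence rational.

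Choose a prime $p$ whose $p$-adic valuation $\nu$ satisfies $\nu(\theta)\neq0$. For a positive integer $a$, put
$$b=\lfloor a\lambda\rfloor,\qquad \alpha=\mu^a\theta^b>1,\qquad \beta=\mu^a\theta^{b+1}<1 .$$
Both $\nu(\alpha)$ and $\nu(\beta)$ equal $a\big(\nu(\mu)+\lambda\nu(\theta)\big)+O(1)$, and the coefficient of $a$ is nonzero. Fix $a\ge5$ such that $b\ge1$ and $\nu(\alpha)\nu(\beta)>0$. Define
$$\sigma_0=1,\qquad \sigma_{t+1}=\begin{cases}\alpha\sigma_t&\text{if }\sigma_t<1,\\ \beta\sigma_t&\text{if }\sigma_t\ge1.\end{cases}$$
Then $\sigma_t\in[\beta,\alpha)$ for all $t$. The valuations $\nu(\sigma_t)$ are strictly monotone, hence distinct, so

$$\sum_{t\in F}\pm\sigma_t\ne0\quad\text{for every finite nonempty set $F$ and every choice of signs.}\tag{1}$$

The numbers $\log\sigma_t$ form an orbit of the rotation by $\log\alpha$ on a circle of length $\log(\alpha/\beta)$. An infinite orbit of a circle rotation is dense (see, e.g., [10, Chapter 4]). We can therefore choose infinitely many indices along which $\sigma_t$ is less than $1$ and strictly increasing. Give these indices *type C*. Give the other indices *type A* if $\sigma_t<1$ and *type B* if $\sigma_t\ge1$.

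To each type $w$ attach a list of ratios $\rho_1,\dots,\rho_m$, whose length $m=m_w$ is at least $6$:

- for types A and C, $b$ copies of $\theta$ followed by $a$ copies of $-\mu$;
- for type B, $b+1$ copies of $\theta$ followed by $a$ copies of $-\mu$.

If $t$ has type $w$, then $|\rho_1\cdots\rho_m|=\sigma_{t+1}/\sigma_t$. Attach also a set of *labels* $J_w=\{j_1,\dots,j_{m-1}\}$, and put $j_m=0$. The three sets $J_w$ are chosen to partition $\{1,\dots,N\}$, where $N=3(a+b)-2$.

Choose signs $\varepsilon_t$ recursively. Take $\varepsilon_t=1$ if the sum of $\varepsilon_{t'}\sigma_{t'}$ over earlier indices $t'$ of the same type is at most $0$, and $\varepsilon_t=-1$ otherwise. The three running sums then stay in $[-\alpha,\alpha]$.

*Block* $t$ is the following list of pairs, formed from the data for the type of $t$:
$$\big(j_h,\ \varepsilon_t\sigma_t\rho_1\cdots\rho_h\big),\qquad h=1,\dots,m.$$
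Concatenate blocks $0,1,2,\dots$ into a sequence $(i_k,s_k)$, $k\ge1$, and put $(i_0,s_0)=(0,1)$. Define points of $\mathbb R^N$ by
$$z_0=0,\qquad z_k=z_{k-1}+s_k(e_{i_k}-e_{i_{k-1}}).$$
We call the passage from $z_{k-1}$ to $z_k$ *move* $k$. By construction, equal labels occur at least six moves apart, the $s_k$ are bounded, and

$$s_k/s_{k-1}\in\{\theta,-\theta,-\mu\},\qquad |s_k|\ge\beta\theta^{b+1}.\tag{2}$$

We use barycentric coordinates, so coordinate $0$ is one minus the sum of the others. Adding $s(e_j-e_i)$ raises coordinate $j$ by $s$, lowers coordinate $i$ by $s$, and changes nothing else. If $i_k=j=j_h\ne0$ occurs in block $t$, then moves $k$ and $k+1$ together change coordinate $j$ by

$$s_k-s_{k+1}=\varepsilon_t\sigma_tu_j,\qquad\text{where } u_j=\rho_1\cdots\rho_h(1-\rho_{h+1})\neq0 .\tag{3}$$

We call these two moves a *visit* to $j$. The number $u_j$ depends only on $j$, and coordinate $j$ changes only during visits to $j$. At the end of any block, coordinate $j\in J_w$ is therefore $u_j$ times the running sum of type $w$. It follows that $\{z_k\}$ is bounded.

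### 8.2. The trial points.

Let $Q_0=\{e_0,\dots,e_N\}$ and, for $k\ge1$,
$$Q_k=\big\{z_{k-1}+c\,s_{k-1}(e_j-e_{i_{k-1}}):\ 0\le j\le N,\ j\ne i_{k-1},\ c\in\{-1,-\mu,\theta,-\theta,-\mu\theta\}\big\}.$$
The union $Q$ of these finite sets is bounded.

The *targets* of move $k$ are $z_k$ and, when $s_k=-\mu s_{k-1}$, also the rotated vertex
$$z_k'=z_{k-1}-s_{k-1}(e_{i_k}-e_{i_{k-1}}).$$
They belong to $Q_k$. These are the points at which move $k$ must find an improvement.

**PROPOSITION 8.2.** *No target of move $l$ lies in $Q_0\cup\dots\cup Q_{l-1}$.*

*Proof.* The only target of move $1$ is $\theta e_{i_1}\notin Q_0$. Let $l\ge2$, and write the target as
$$y=z_{l-1}+s(e_{i_l}-e_{i_{l-1}}),\qquad s\ne0,\quad s\ne s_{l-1}.$$
A point of $Q_{k+1}$ differs from $z_k$ in at most one coordinate other than $i_k$. The same is true of $Q_0$ and $z_0$. So it suffices to show, for $0\le k\le l-2$, that $y$ differs from $z_k$ in two coordinates other than $i_k$.

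*Case 1.* $l-k\le5$. The labels $i_k,\dots,i_l$ are distinct. From $z_k$ to $y$, coordinate $i_{l-1}$ changes by $s_{l-1}-s\neq0$ and coordinate $i_l$ changes by $s\ne0$.

*Case 2.* $l-k\ge6$. The five labels $i_{k+1},\dots,i_{k+5}$ are distinct and differ from $i_k$. At least two of them lie outside $\{0,i_{l-1},i_l\}$. For such a label $j$, the path from $z_k$ to $y$ contains at least one visit to $j$ and no partial visit. These visits belong to different blocks. By (3) and (1), the total change in coordinate $j$ is nonzero. □

**PROPOSITION 8.3.** *Every point of $Q$ is isolated in $Q$.*

*Proof.* Let $T_0=0,T_1,T_2,\dots$ be the successive running sums of type C. The $\sigma_t$ of this type strictly increase, so by induction their signs alternate and
$$\cdots<T_4<T_2<T_0<T_1<T_3<\cdots .$$
Thus each $T_r$ is at a positive distance from the set of all the others.

Let $k\geq1$ and $q\in Q_k$. By (3), for all $j\in J_C$ with at most two exceptions, coordinate $j$ of $q$ is $u_jT_r$, where $r$ is the number of visits to $j$ completed before move $k$. The same holds for $Q_0$ with $r=0$. For each $j\in J_C$, this number of visits tends to infinity with $k$.

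Now fix $q\in Q$, and let $q'\in Q_k$ with $k$ sufficiently large. Since $|J_C|\ge5$, some $j\in J_C$ is exceptional for neither point. Their $j$th coordinates are $u_jT_r$ and $u_jT_{r'}$ with $r'>r$. For fixed $q$ there are finitely many possible pairs $(j,r)$, so $\|q-q'\|$ has a positive lower bound independent of $k$ and $q'$. The remaining sets $Q_k$ contain only finitely many points. □

### 8.3. The objective function.

*Proof of Theorem 8.1.* Give $z_k$ the *rank* $2k+1$, and give $z_k'$, when it is defined, the rank $2k$. Give any other point of $Q$ the rank $\max\{0,2k-2\}$, where $Q_k$ is the first set containing it. By Proposition 8.2 the ranks are well defined. Each rank occurs finitely often. For $k\ge1$, the set $Q_k$ contains neither $z_{k-1}$ nor a target of a later move. So its points, apart from the targets of move $k$, have rank at most $2k-2$.

By Proposition 8.3, for each $q\in Q$ there is a nonnegative, compactly supported $C^\infty$ function equal to $1$ at $q$ and to $0$ on the rest of $Q$. Let $\Psi_r$ be the sum of these functions over the points of rank $r$. Choose $\gamma_0>\gamma_1>\dots>0$ so that $\gamma_r\Psi_r$ and its partial derivatives of order at most $r$ are bounded by $2^{-r-1}$. Then $g=\sum_r\gamma_r\Psi_r$ is $C^\infty$, takes values in $[0,1]$, and equals $\gamma_r$ at the points of rank $r$.

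Consequently $z_0$ is the unique best point of $Q_0$. Within $Q_k$, $k\ge1$, the targets of move $k$ are strictly better than $z_{k-1}$, and all other points are strictly worse. Also $g(z_k)<g(z_k')$ whenever $z_k'$ is defined.

Let $\chi\ge0$ be a $C^\infty$ function on $\mathbb R^N$ that vanishes on $Q$ and tends to infinity at infinity. Put $n=N+1$ and $\delta=\beta\theta^{b+2}$, and define
$$f(z,\xi)=g(z)+\chi(z)+\frac{\xi}{\delta}+3\Big(\frac{\xi}{\delta}\Big)^2,\qquad (z,\xi)\in\mathbb R^N\times\mathbb R .$$
This function is $C^\infty$ and has compact level sets. Identify $\mathbb R^N$ with the hyperplane $\xi=0$. Then $f=g\le1$ on $Q$, while $f\ge2$ wherever $|\xi|\ge\delta$.

Start the algorithm from the vertices $e_0,\dots,e_n$. We claim that for each $k$ it reaches the simplex with vertices
$$z_k+s_k(e_j-e_{i_k}),\qquad j=0,\dots,n,$$
with best vertex $z_k$. This holds for $k=0$. Assume it for $k-1$. In each case below, the trial vertices with $j\le N$ lie in $Q_k$. Those with $j=n$ have $|\xi|\ge\delta$ by (2), so they affect no decision.

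*Case 1.* $s_k=\theta s_{k-1}$. No rotated vertex is a target, so the simplex contracts. The new best vertex is $z_k$.

*Case 2.* $s_k=-\theta s_{k-1}$. No rotated or contracted vertex is a target, so the simplex contracts and $z_{k-1}$ remains best. On the next pass the rotation finds $z_k$. No expanded vertex is a target, so the rotation is accepted.

*Case 3.* $s_k=-\mu s_{k-1}$. The rotation finds $z_k'$ and the expansion finds the better point $z_k$. The expansion is accepted.

*Conclusion.* In each case the new vertices are $z_{k-1}+s_k(e_j-e_{i_{k-1}})=z_k+s_k(e_j-e_{i_k})$, which proves the claim. Every best vertex therefore lies in the hyperplane $\xi=0$, on which $\partial f/\partial\xi=1/\delta$. □

For example, when $\mu=2$ and $\theta=\frac13$ we may take $p=3$, $a=5$, and $b=3$. This gives $\alpha=\frac{32}{27}$, $\beta=\frac{32}{81}$, and $n=23$.

## 9. Conclusions.

The convergence of multidirectional search rests on two facts. A bounded walk with finitely many rational steps cannot descend forever, and a contraction brackets a zero of the directional derivative along each edge at the best vertex.

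Theorems 5.1 and 8.1 also determine the scope of the result. For rational factors, the convergence theorem of [11] holds for all dimensions and all admissible functions if and only if the factors are commensurable. The dimension of our counterexample depends on the factors, and we have not determined the least dimension in which a given pair fails.

## REFERENCES

[1] C. Audet, *Convergence results for generalized pattern search algorithms are tight*, Optim. Eng., 5 (2004), pp. 101–122.

[2] C. Audet and J. E. Dennis, Jr., *Analysis of generalized pattern searches*, SIAM J. Optim., 13 (2003), pp. 889–903.

[3] J. Céa, *Optimisation: théorie et algorithmes*, Dunod, Paris, 1971.

[4] A. R. Conn, K. Scheinberg, and L. N. Vicente, *Introduction to Derivative-Free Optimization*, SIAM, Philadelphia, PA, 2009.

[5] I. D. Coope and C. J. Price, *On the convergence of grid-based methods for unconstrained optimization*, SIAM J. Optim., 11 (2001), pp. 859–869.

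[6] T. G. Kolda, R. M. Lewis, and V. Torczon, *Optimization by direct search: New perspectives on some classical and modern methods*, SIAM Rev., 45 (2003), pp. 385–482.

[7] J. C. Lagarias, J. A. Reeds, M. H. Wright, and P. E. Wright, *Convergence properties of the Nelder–Mead simplex method in low dimensions*, SIAM J. Optim., 9 (1998), pp. 112–147.

[8] E. Polak, *Computational Methods in Optimization: A Unified Approach*, Academic Press, New York, 1971.

[9] M. J. D. Powell, *Nonconvex minimization calculations and the conjugate gradient method*, in Numerical Analysis, Lecture Notes in Math. 1066, Springer, Berlin, 1984, pp. 122–141.

[10] E. M. Stein and R. Shakarchi, *Fourier Analysis: An Introduction*, Princeton University Press, Princeton, NJ, 2003.

[11] V. Torczon, *On the convergence of the multidirectional search algorithm*, SIAM J. Optim., 1 (1991), pp. 123–145.

[12] V. Torczon, *On the convergence of pattern search algorithms*, SIAM J. Optim., 7 (1997), pp. 1–25.

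[13] P. Tseng, *Fortified-descent simplicial search method: A general approach*, SIAM J. Optim., 10 (1999), pp. 269–288.
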